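# A spread law for adversarial risk under data augmentation and label noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paleka and Sanyal showed that an interpolating classifier becomes adversarially vulnerable once its mislabeled training points cover the data, which can take exponentially many samples. Data augmentation turns each mislabeled point into many strongly dependent copies. We ask how many independent mislabeled points these copies are worth, for augmentations that rearrange pixels or other tokens. For uniform tokens of dimension at least two and *every* set of permutations, we determine the radius at which the adversarial risk of all interpolators approaches one. The answer is sharp up to $o(1)$ in the exponent, is uniform in the number of tokens, and needs no group structure. When the permutations are evenly spread, each copy counts as an independent point, so a bounded number of wrong labels can force risk near one at a vanishing radius. We extend the guarantee to arbitrary token distributions and to approximate interpolation. The main tool is an analogue of the spread lemma in which the randomness sits on the vertices of a bipartite graph instead of its edges.

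## 1 Introduction

A classifier that memorizes a wrong label creates an adversarial example for every nearby input (Belkin et al., 2018; Sanyal et al., 2021). Paleka and Sanyal (2023) turned this observation into a general law. With $m$ samples and noise rate $\eta$, every interpolator has constant adversarial risk at radius $\rho$ once $\eta m$ exceeds, up to a logarithm, the covering number of the data. On the $d$-dimensional cube this corresponds to $\rho\approx(\eta m)^{-1/d}$. They show that exponentially many samples are needed in general, and construct a hypothesis class for which far fewer suffice.

A classifier trained with data augmentation also fits transformed copies of its training points, and each copy inherits the label of its original. A set $\mathcal A$ of transformations therefore produces about $\eta m|\mathcal A|$ mislabeled points. Even small displacements of pixels make $|\mathcal A|$ exponential in $d$. *Do these copies count in the law as independent mislabeled points would?*

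For groups, a related principle is known in estimation: invariance under $G$ multiplies the effective sample size by $|G|$ (Bietti et al., 2021; Chen et al., 2023; Tahmasebi and Jegelka, 2023). These results concern large samples or have constants that depend on the space. Moreover, augmentations are often not closed under composition, and then there is no quotient space to work with. The effect of augmentation on adversarial risk has been studied empirically by Eghbal-zadeh et al. (2020).

We answer the question for arbitrary sets of permutations. The deciding quantity is their *spread*, a notion from the theory of thresholds in random graphs (Talagrand, 2010; Alweiss et al., 2021; Frankston et al., 2021).

**Overview.** Section 2 determines the critical radius for every set of permutations (Theorem 2). Section 3 gives examples and compares with the bounds known for groups. Section 4 treats arbitrary token distributions and classifiers with nonzero training error (Theorem 4). Section 5 presents the information inequality behind both results (Theorem 6). Full proofs are in the appendices.

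## 2 Guaranteeing adversarial risk from augmented copies

**Setting.** An input $x=(x_1,\dots,x_k)$ consists of $k$ *tokens* in $\mathbb R^r$, such as color pixels or patches, so $d=rk$. For $1\le p<\infty$ we use the normalized norm
$$\|x\|_p=\Big(\frac1k\sum_{i=1}^k|x_i|^p\Big)^{1/p},$$
where $|\cdot|$ is Euclidean. For a distribution $\mu$ and a binary ground truth $f^*$, the adversarial risk of a measurable classifier $f$ is
$$\mathcal R_{\mathrm{Adv},\rho}(f,\mu)=\mathbb P_{x\sim\mu}\big[\exists x':\ \|x'-x\|_p\le\rho,\ f(x')\ne f^*(x)\big].$$
The training points $z^{(1)},\dots,z^{(m)}$ are drawn independently from $\mu$. Their labels $y^{(l)}$ are those of $f^*$, flipped independently with probability $\eta\in(0,1/2]$.

Let $\mathcal A$ be a nonempty set of permutations of $[k]$. The *copies* of $z$ are the points $z\circ\tau=(z_{\tau(1)},\dots,z_{\tau(k)})$ with $\tau\in\mathcal A$. An *$\mathcal A$-interpolator* gives the label $y^{(l)}$ to every copy of $z^{(l)}$, for all $l$. Write $\mathcal R^{\min}_\rho$ for the least adversarial risk of an $\mathcal A$-interpolator.

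The known guarantee without augmentation is the following.

**Theorem 1 (Paleka and Sanyal, 2023).** *Suppose $N$ balls of radius $\rho/2$ cover the support of $\mu$, and $m\ge\frac{8N}{\eta}\ln\frac{2N}{\delta}$. With probability at least $1-\delta$, every interpolator has adversarial risk at least $1/4$.*

There are two obstacles to replacing $m$ by $m|\mathcal A|$ here.

- The proof needs independent points, while all copies of a point are built from the same $k$ tokens.
- The replacement is false in general. If $\mathcal A$ shuffles only the first $k/2$ tokens, then $|\mathcal A|$ is superexponential in $d$. Covering the other half of the coordinates still takes exponentially many samples.

We therefore measure how much freedom the tokens have jointly.

**Definition.** Let $\Omega$ be a finite set and $b\ge1$. A random injection $g:[k]\to\Omega$ is *$b$-spread* if
$$\mathbb P[g(i)=j_i\text{ for all }i\in S]\le b^{-|S|}$$
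for all $S\subseteq[k]$ and $(j_i)\in\Omega^S$. More generally, a random injection $g$ and a random vector $u\in[0,1]^k$ form a *spread pair* if, for all such $S$ and $(j_i)$ and all $\lambda\in(0,1)$,
$$\mathbb P[g(i)=j_i\text{ and }u_i\le\lambda\text{ for all }i\in S]\le\lambda^{|S|}.\tag{1}$$

Informally, token $i$ has $1/u_i$ choices. A $b$-spread injection forms a spread pair with $u\equiv1/b$.

A copy of one of $n$ points is described by an injection $i\mapsto(l,\tau(i))$ into $[n]\times[k]$, with $l\in[n]$ and $\tau\in\mathcal A$. Let $\mathcal A_n$ be the set of these injections. The *spread radius* $\sigma_n(\mathcal A)\in(0,1]$ is defined by
$$\sigma_n(\mathcal A)^2=\inf\Big\{\frac1k\,\mathbb E\sum_i u_i^{2/r}\ :\ (g,u)\text{ is a spread pair with }g\in\mathcal A_n\Big\}.$$
It is a combinatorial quantity that does not refer to the data.

To isolate the effect of label noise, consider the *two-cube model*. Here $\mu$ is the equal mixture of the uniform distributions on $[0,1]^d$ and $[3,4]^d$, and $f^*(x)=1$ exactly when the average coordinate of $x$ exceeds $2$. We take $p=2$. The ground truth is permutation invariant and has zero adversarial risk for $\rho<1$.

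**Theorem 2.** *Let $r\ge2$ and $\varepsilon\in(0,1)$. There is $C=C(r,\varepsilon)$ such that the following holds in the two-cube model, for all $k$, $m$, $\eta$ and $\mathcal A$. With $\sigma=\sigma_{\lceil\eta m\rceil}(\mathcal A)$ and $0<\rho<1$,*
$$1-e^{-\eta m/16}-C\,\frac{\sigma^{2-\varepsilon}}{\rho^2}\ \le\ \mathbb E\,\mathcal R^{\min}_\rho\ \le\ 2\Big(\frac{2\rho}{\sigma}\Big)^r.$$

Thus the critical radius is $\sigma^{1+o(1)}$ as $\sigma\to0$, provided $\eta m$ is at least a large constant. The interpolator in the upper bound has zero test error, so the vulnerability need not show in the test accuracy.

*Proof sketch.* Suppose a test point is often close to a copy of a mislabeled point. The permutation giving the nearest copy is then spread, since prescribed pairs of tokens are unlikely to be close simultaneously. This gives the upper bound. For the lower bound, we show that a copy drawn from a spread pair carries very little information about the leading digits of the training tokens. A transport inequality, applied digit by digit, shows that such a copy is close in distribution to a fresh sample, even when the training set is fixed.

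Call $\mathcal A$ *balanced* if its uniform distribution is $|\mathcal A|^{1/k}$-spread. This is the largest spread that a set of this size can support.

**Corollary 3.** *In the setting of Theorem 2, let $\rho_*=(\eta m|\mathcal A|)^{-1/d}$. If $\mathcal A$ is balanced, then*
$$1-e^{-\eta m/16}-C\,\frac{\rho_*^{2-\varepsilon}}{\rho^2}\ \le\ \mathbb E\,\mathcal R^{\min}_\rho\ \le\ \Big(\frac{3\rho}{\rho_*}\Big)^d.$$
*The upper bound holds for every $\mathcal A$.*

So for balanced augmentations the copies count as independent points, up to $o(1)$ in the exponent.

*Remark.* The condition $r\ge2$ is needed. For $r=1$ and all $k!$ permutations we have $\sigma\le e/k$. But the average token is unchanged by permutations and fluctuates on the scale $k^{-1/2}$, so boundedly many mislabeled points are harmless at radius $o(k^{-1/2})$.

## 3 Consequences for the sample size

**Few wrong labels can suffice.** In these examples $m$ is a large constant multiple of $1/\eta$.

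*Rounds of swaps.* Let $k=2^\ell$ and index the positions by $\{0,1\}^\ell$. In round $a=1,\dots,\ell$, a fair coin decides whether to swap each pair of positions that differ only in bit $a$. The start and end of a token determine its route, and hence $\ell$ coins. Each coin lies on two routes, so prescribing the permutation on $S$ fixes at least $\ell|S|/2$ coins. The resulting set of $k^{k/2}$ permutations is therefore balanced. It is not a group for $\ell\ge2$, and its critical radius is $k^{-1/(2r)+o(1)}$.

*Local displacement.* Let each pixel move by at most $\ell\ge2$ positions along each axis, in an image tiled by $\ell\times\ell$ blocks. Shuffling within blocks is $(\ell^2/e)$-spread, and $|\mathcal A|\le(3\ell)^{2k}$. The critical radius is $\ell^{-2/r+o(1)}$ as $\ell\to\infty$, whatever the resolution.

*Transitive groups.* These are balanced. If $\tau$ is uniform in a transitive group $G$, then $\tau|_S$ is uniform on its support, and its entropy is the same for all translates of $S$. The translates cover all positions equally often, so Shearer's inequality (Chung et al., 1986) gives $H(\tau|_S)\ge\frac{|S|}k\log|G|$.

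**Small sets have little effect.** For shifts and flips, $|\mathcal A|=e^{o(d)}$. By Corollary 3, exponentially many samples are still needed at any fixed radius below $1/3$. In particular, we do not claim that augmentation explains the experiments discussed by Paleka and Sanyal.

**Comparison with bounds for groups.** For a finite group acting effectively on a compact manifold $\mathcal M$ of dimension $d\ge3$, Tahmasebi and Jegelka (2023) estimate any invariant distribution from $n$ samples with Wasserstein error $C_{\mathcal M}(n|G|)^{-1/d}$. For permutation groups $|G|^{1/d}\le d$, so a constant depending on the dimension can absorb the whole gain. We assume independent tokens. In exchange, our constants do not depend on $k$, our transport bound applies already to one sample, and no group is needed.

## 4 Non-uniform tokens and approximate interpolation

Fitting every copy is a strong requirement, and tokens are rarely uniform. For spread augmentations both assumptions can be dropped. Given a random permutation $\tau$, define the augmented training error
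$$\operatorname{err}(f)=\frac1m\sum_{l=1}^m\mathbb P_\tau\big[f(z^{(l)}\circ\tau)\ne y^{(l)}\big].$$

**Theorem 4.** *Let $r\ge1$, $1\le p<\infty$, $\varepsilon\in(0,1)$ and $\rho>0$. Let $\mu=\sum_c w_cP_c^{\otimes k}$ be a mixture with weights $w_c\ge w>0$, where the $P_c$ are arbitrary distributions on $[0,1]^r$. Let $f^*$ be arbitrary and let $\tau$ be $b$-spread. Put*
$$\rho_0=\big(b\,(w\eta m)^{1/k}\big)^{-1/\max(r,2p)}.$$
*There is a function $\zeta\ge0$ of the training set such that, simultaneously for all classifiers $f$,*
$$\mathcal R_{\mathrm{Adv},\rho}(f,\mu)\ge1-\frac2\eta\operatorname{err}(f)-\zeta,\qquad\text{and}\qquad\mathbb E\zeta\le2e^{-w\eta m/8}+C(r,p,\varepsilon)\frac{\rho_0^{p-\varepsilon}}{\rho^p}.$$

Hence any classifier whose augmented training error is well below the noise rate is vulnerable slightly above the radius $\rho_0$.

**The exponent is optimal.** The uniform distribution on all permutations is $(k!)^{1/k}$-spread, and $(k!)^{1/k}\ge k/e$.

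**Proposition 5.** *Fix $r$, $p$, $\eta$ and $m$. Let $f^*\equiv0$ and let $\mathcal A$ consist of all permutations. There is a distribution $P$ on $[0,1]^r$ such that, for $\mu=P^{\otimes k}$ and $\rho=o(k^{-1/\max(r,2p)})$, we have $\mathbb E\mathcal R^{\min}_\rho\to0$ as $k\to\infty$.*

## 5 The role of spread

The spread lemma of Alweiss et al. (2021) and Frankston et al. (2021) finds a member of a spread family of matchings in a graph with *independent edges*. In our problem an edge is available when two tokens are close, so $k^2$ edges are determined by $2k$ tokens. The second moment argument (see Mossel et al., 2022) then has to control the cycles in the union of two matchings, while spread directly controls only their common edges. Thresholds in random geometric graphs have been studied by Goel et al. (2005) and Narayanan (2026), but we know of no earlier spread criterion for this model.

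The following inequality takes the place of the spread lemma.

**Theorem 6.** *Let $\alpha\in(0,1]$, $\varepsilon>0$ and $b\ge1$. Let $(g,u)$ be a spread pair with*
$$\frac1k\,\mathbb E\sum_iu_i^\alpha\le b^{-\alpha}.\tag{2}$$
*Let $Y=(Y_j)_{j\in\Omega}$ be independent uniform $t$-bit strings, independent of $g$. Then*
$$I(Y;\,Y\circ g)\le C(\alpha,\varepsilon)\,k\,b^{\varepsilon}\,(2^t/b)^\alpha.$$

For a $b$-spread permutation and $K=2^t$ colors, a random coloring and its permuted copy thus share at most $Kb^{-1+o(1)}$ bits per position.

*Proof sketch.* Consider an observer who sees $Y$ and $Y\circ g$ and tries to recover $g$.

First, one more bit per token adds little mutual information unless the observer can guess many values of $g$. This step adapts the area theorem of coding theory (Ashikhmin et al., 2004). Second, a small chance of guessing $g(i)$ can be amplified with further bits, by a variance argument in the spirit of Goldreich and Levin (1989).

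Third, we give the observer the hint about $g$ that most increases the mutual information, at a fixed price per bit of entropy. This choice is modeled on density-restoring arguments (Göös et al., 2017). Recoverable values of $g$ are worth adding to the hint, so the optimal hint essentially contains them already. By spread, each of them costs about $\log b$ bits while contributing at most $t$. Hence no hint is very profitable, including the empty one.

Theorem 6 yields a matching theorem. Let $\mathcal W_p$ be the $p$-Wasserstein distance for the norm $\|\cdot\|_p$.

**Theorem 7.** *Let $\varepsilon>0$, and let $(g,u)$ be a spread pair satisfying (2) with $b\ge1$. Let $z=(z_j)_{j\in\Omega}$ be independent samples from a distribution $P$ on $[0,1]^r$, and let $\nu_z$ be the law of $z\circ g$ for fixed $z$.*

*(a) If $P$ is uniform, $r\ge2$ and $\alpha=2/r$, then $\mathbb E\,\mathcal W_2(\nu_z,P^{\otimes k})^2\le C(r,\varepsilon)\,b^{-\alpha+\varepsilon}$.*

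*(b) If $P$ is arbitrary and $\alpha=\min(1,2p/r)$, then $\mathbb E\,\mathcal W_p(\nu_z,P^{\otimes k})^p\le C(r,p,\varepsilon)\,b^{-\alpha/2+\varepsilon}$.*

For a uniformly random permutation, these are the classical exponents of optimal matching (Ajtai et al., 1984; Fournier and Guillin, 2015). Theorem 7 shows that spread alone accounts for them.

*Remark.* Let $U_{ij}$ be independent and uniform on $[0,1]$. Any permutation $g$ chosen from these variables forms a spread pair with $u_i=U_{i,g(i)}$. So for $r\ge2$, independent uniform points $x_i,z_j\in[0,1]^r$, and every $\mathcal A$, part (a) gives
$$\mathbb E\min_{\tau\in\mathcal A}\frac1k\sum_i|x_i-z_{\tau(i)}|^2\le C(r,\varepsilon)\Big(\mathbb E\min_{\tau\in\mathcal A}\frac1k\sum_iU_{i,\tau(i)}^{2/r}\Big)^{1-\varepsilon}.$$
Under any constraint on the permutation, Euclidean matching is almost as cheap as matching with independent costs.

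**What happens in the maximum norm?** Our argument controls average displacements and does not reach $p=\infty$. By analogy with Frankston et al. (2021), we expect a logarithm to pay for the worst token.

**Conjecture.** Let $r\ge2$ and $k\ge2$, and let $\mathcal A$ support a $b$-spread distribution. For independent uniform points $x_i,z_j\in[0,1]^r$ and $0<\varepsilon<1/r$,
$$\mathbb E\min_{\tau\in\mathcal A}\max_i|x_i-z_{\tau(i)}|\le C(r,\varepsilon)\Big(\frac{\log k}{b}\Big)^{1/r-\varepsilon}.$$

## A Proof of Theorem 6

Logarithms and entropies are in base 2. Give each $j\in\Omega$ an infinite string $Y_j$ of independent fair bits, independent of $(g,u)$, and let $W=Y\circ g$. Write $Y^t,W^t$ for the first $t$ bits of all the strings, and put $O_t=(Y^t,W^t)$.

A *hint* is any function $R$ of $g$. Up to relabeling there are finitely many hints. For a given hint, define
$$F_t(R)=kt-H(W^t\mid Y^t,R),\qquad \pi_i^t(j)=\mathbb P[g(i)=j\mid R,O_t],$$
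$$c_i^t=\mathbb E\big[\pi_i^t(g(i))\,\big|\,g\big],\qquad q_t(R)=\sum_i\mathbb E\,c_i^t .$$
Note that $\mathbb E\,c_i^t=\mathbb E\sum_j\pi_i^t(j)^2$. Since $g$ is injective, $W^t$ is uniform, so the constant hint gives $F_t=I(Y^t;W^t)$. Since $Y$ is independent of $g$, any two hints satisfy
$$F_t(R,R')-F_t(R)=I(W^t;R'\mid Y^t,R)=H(R'\mid R)-H(R'\mid R,O_t).\tag{3}$$

We first bound the contribution of one bit.

**Lemma 8.** *For every hint $R$ and $t\ge0$,*
$$0\le F_{t+1}(R)-F_t(R)\le\sum_{s\ge1}2^{-s}q_{t+1+s}(R).$$

*Proof.* Let $\xi_j$ be bit $t+1$ of $Y_j$, let $\omega=\xi\circ g$, and put $\mathcal K=(R,O_t,\xi)$. As $\xi$ is independent of $(g,Y^t)$, the increment equals $k-H(\omega\mid\mathcal K)\ge0$.

Let $e_i(\beta)$ be the average of $1-H(\omega_i\mid\mathcal K,\omega_A)$ over a random set $A\subseteq[k]\setminus\{i\}$ that contains each element independently with probability $\beta$. This is nondecreasing in $\beta$. Apply the chain rule in the order given by independent uniform labels on $[k]$, and average over the labels:
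$$k-H(\omega\mid\mathcal K)=\sum_i\int_0^1e_i(\beta)\,d\beta\le\sum_i\sum_{s\ge1}2^{-s}e_i(1-2^{-s}).$$

Fix $i$ and $s$. Let $Z_j$ consist of bits $t+2,\dots,t+1+s$ of $Y_j$, and set
$$J=\{j:Z_j=Z_{g(i)}\},\qquad A=\{l:g(l)\notin J\}.$$
By injectivity, $A$ is a random set as above with $\beta=1-2^{-s}$, and it is independent of $(g,Y^{t+1})$. Put
$$\mathcal G=(R,\ O_t,\ Z,\ Z\circ g,\ \xi_{\Omega\setminus J},\ \omega_A).$$
The pair $(\mathcal G,\xi_J)$ determines $(\mathcal K,A,\omega_A)$. Hence $e_i(1-2^{-s})\le1-H(\omega_i\mid\mathcal G,\xi_J)$.

Now $\mathcal G$ determines $J$ and is a function of $(g,Y^t,Z,\xi_{\Omega\setminus J})$. So given $\mathcal G$, the bits $\xi_J$ are uniform and independent of $g$. With $\tilde\pi(j)=\mathbb P[g(i)=j\mid\mathcal G]$, which is supported on $J$,
$$\mathbb E[(-1)^{\omega_i}\mid\mathcal G,\xi_J]=\sum_{j\in J}\tilde\pi(j)(-1)^{\xi_j}.$$
A random sign with mean $x$ has entropy at least $1-x^2$. Averaging over $\xi_J$ gives $e_i(1-2^{-s})\le\mathbb E\sum_j\tilde\pi(j)^2$. Finally, $\mathcal G$ is a function of $(R,O_{t+1+s})$, so by Jensen's inequality this is at most $\mathbb E\,c_i^{t+1+s}$. ∎

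The next lemma extracts many weakly correlated $v$-bit observations from one observation with $v+s$ bits.

**Lemma 9.** *Let $X\in(\mathbb F_2^v)^\Omega$ and $Z\in(\mathbb F_2^s)^\Omega$ be independent and uniform. For a map $\psi:\mathbb F_2^s\to\mathbb F_2^v$, put $Y_j^\psi=X_j+\psi(Z_j)$. If $\mathbb E_\psi$ denotes the average over all such maps, then every real function $f$ satisfies*
$$\operatorname{Var}\big(\mathbb E_\psi f(Y^\psi)\big)\le2^{-s}\operatorname{Var}f(X).$$

*Proof.* Expand $f$ in the characters $\chi_a(y)=(-1)^{\sum_j\langle a_j,y_j\rangle}$. We have $\mathbb E_\psi\chi_a(Y^\psi)=\chi_a(X)\mathbf 1_{\mathcal E_a}$, where $\mathcal E_a$ is the event that $\sum_{j:Z_j=\beta}a_j=0$ for every $\beta\in\mathbb F_2^s$. These functions of $(X,Z)$ are orthogonal for distinct $a$. If $a_{j_0}\ne0$ and the other $Z_j$ are fixed, at most one value of $Z_{j_0}$ produces $\mathcal E_a$. So for $a\neq0$ the squared norm is at most $2^{-s}$. ∎

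Fix a power of two $\delta\le\min(1/8,\varepsilon/6)$, and define $s_0$ by $2^{s_0}=4/\delta$. For a random set $S$, the restriction $g|_S$ is understood to include its domain.

**Lemma 10.** *Let $R$ be a hint, let $v,h\ge1$ be integers, and let $\kappa\in(0,1]$. Put $s=h+s_0$, $S=\{i:c_i^v\ge2^{-h}\}$ and $R'=g|_S$. Then $R'$ is a hint, and*
$$H(R'\mid R,O_{v+s})\le\delta H(R'\mid R)+\mathbb E|S|\log(e/\kappa)+3\kappa2^sq_v(R).$$

*Proof.* Each $c_i^v$ is a function of $g$, so $R'$ is a hint. We construct short lists that usually contain $g(i)$ for $i\in S$, and use them to encode $R'$.

*The lists.* Write $Y_j^{v+s}=(X_j,Z_j)$. For each fixed $\psi$, the pair $(g,Y^\psi)$ has the law of $(g,Y^v)$ and is independent of $Z$. Let $\pi_i^\psi$ be the posterior $\pi_i^v$ evaluated at $(R,Y^\psi,Y^\psi\circ g)$. Define
$$w_i(j)=2^s\,\mathbf 1[Z_j=Z_{g(i)}]\;\mathbb E_\psi\pi_i^\psi(j),\qquad\mathcal L_i=\{j:w_i(j)\ge1\}.$$
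Both are functions of $(R,O_{v+s})$.

Given $g$, the variable $\pi_i^v(g(i))$ is a function of $Y^v$ with values in $[0,1]$ and mean $c_i^v$, so its variance is at most $c_i^v$. By Lemma 9, $w_i(g(i))$ has conditional mean $2^sc_i^v$ and conditional variance at most $2^sc_i^v$. For $i\in S$ the mean is at least $4/\delta$, and Chebyshev's inequality gives
$$\mathbb P[g(i)\notin\mathcal L_i\mid g]\le\delta\qquad\text{whenever }i\in S.\tag{4}$$
For $j\ne g(i)$, the event $Z_j=Z_{g(i)}$ has probability $2^{-s}$ given $(g,Y^\psi)$. Jensen's inequality in $\psi$ therefore gives $\mathbb E\sum_{j\ne g(i)}w_i(j)^2\le2^s\,\mathbb E\,c_i^v$. Consequently
$$\mathbb E|\mathcal L_i|\le\mathbb E\,w_i(g(i))+\mathbb E\sum_{j\ne g(i)}w_i(j)^2\le2^{s+1}\,\mathbb E\,c_i^v.\tag{5}$$

*The encoding.* Write $R'_i=g(i)$ for $i\in S$ and $R'_i=\bot$ otherwise. Let $\mathsf p_i$ be the conditional law of $R'_i$ given $(R,R'_{<i})$, and define the probability vector
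$$\mathsf p'_i=\frac{\mathsf p_i+\kappa\mathbf 1_{\mathcal L_i}}{1+\kappa|\mathcal L_i|}.$$
It is a function of $(R,O_{v+s},R'_{<i})$, so $H(R'\mid R,O_{v+s})\le\sum_i\mathbb E[-\log\mathsf p'_i(R'_i)]$.

By (5), the denominators contribute at most $\kappa\log e\sum_i\mathbb E|\mathcal L_i|\le3\kappa2^sq_v(R)$. We split the contribution of the $i$th numerator into three cases.

- The case $i\notin S$ contributes $\mathbb E[-\mathsf p_i(\bot)\log\mathsf p_i(\bot)]\le\mathbb P[i\in S]\log e$, because $-x\ln x\le1-x$.
- The case $i\in S$, $g(i)\in\mathcal L_i$ contributes at most $\mathbb P[i\in S]\log(1/\kappa)$.
- In the remaining case the cost is $-\log\mathsf p_i(R'_i)$, a nonnegative function of $g$. By (4), it contributes at most $\delta H(R'_i\mid R,R'_{<i})$.

Summing over $i$ proves the lemma. ∎

Spread is used only in the following lemma.

**Lemma 11.** *If $S\subseteq[k]$ is a function of $g$ and $L>0$, then*
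$$H(g|_S)\ge(L-1)\,\mathbb E|S|-Lk(2^L/b)^\alpha.$$

*Proof.* Let $S_0=\{i\in S:u_i\le2^{-L}\}$. By (2) and Markov's inequality, $\mathbb E|S\setminus S_0|\le k(2^L/b)^\alpha$. By (1), each value of $g|_{S_0}$ with domain $T$ has probability at most $2^{-L|T|}$, so $H(g|_{S_0})\ge L\,\mathbb E|S_0|$. Also $H(g|_{S_0})\le H(g|_S)+\mathbb E|S|$, since $S$ has $2^{|S|}$ subsets. ∎

*Proof of Theorem 6.* Below, $C$ depends only on $\alpha$ and $\varepsilon$. Since $I(Y^t;W^t)\le kt\le Ck2^{\alpha t}$, we may assume that $\Lambda=\log b$ exceeds a large constant. Put $\theta=1-2\delta$ and $\gamma=(1-\delta)\alpha<1$, and define
$$\Phi_t=(2^t/b)^\gamma,\qquad V_t=\max_R\big[F_t(R)-\theta H(R)\big],\qquad B=\sup_{t\ge1}V_t/\Phi_t.$$
We have $0\le V_t\le kt$, so $B$ is finite. We will show that
$$B\le C\Lambda kb^{4\delta}+CB/\Lambda.\tag{6}$$

For $t>\Lambda$ we have $V_t/\Phi_t\le kt2^{-\gamma(t-\Lambda)}\le Ck\Lambda$. So fix $1\le t\le\Lambda$ and a hint $R$ attaining $V_t$, and write $q_v=q_v(R)$. Set
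$$L=t+4\delta\Lambda,\qquad U=kb^{4\delta}\Phi_t.$$
Then $k(2^L/b)^\alpha\le U$ and $k/b\le U$.

For $v,h\ge1$, take $s$, $S$ and $R'$ from Lemma 10, with $\kappa=1/\Lambda$. Write $n_{v,h}=\mathbb E|S|$, $x=H(R'\mid R)$ and $t'=\max(t,v+s)$. Use $(R,R')$ as a candidate for $V_{t'}$. By (3), the monotonicity in Lemma 8, and Lemma 10,
$$\begin{aligned}V_{t'}&\ge F_{t'}(R)-\theta H(R)+2\delta x-H(R'\mid R,O_{t'})\\&\ge V_t+\delta x-n_{v,h}\log(e\Lambda)-3\cdot2^sq_v/\Lambda.\end{aligned}$$
Moreover, $V_{t'}-V_t\le V_{v+s}\le B\Phi_{v+s}$. This bounds $x$ from above. Lemma 11 bounds it from below:
$$H(R)+x\ge H(R')\ge(L-1)n_{v,h}-LU.$$
With $L'=L-1-\delta^{-1}\log(e\Lambda)$, which is positive for large $\Lambda$, the two bounds give
$$L'n_{v,h}\le H(R)+LU+CB\Phi_{v+h}+C2^hq_v/\Lambda.\tag{7}$$

Every $c\in[0,1]$ satisfies $c\le\sum_{h\ge1}2^{-h}\mathbf 1[c\ge2^{-h}]$. Applying this to each $c_i^v$ and truncating the sum,
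$$q_v\le\sum_{h=1}^{\lceil\Lambda\rceil}2^{-h}n_{v,h}+k/b.$$
Substitute (7), and use $\gamma<1$ to sum the geometric series:
$$L'q_v\le H(R)+2LU+CB\Phi_v+Cq_v.$$
For large $\Lambda$ we have $L'-C\ge t+3\delta\Lambda$. So for every $v\ge1$,
$$q_v\le\frac{H(R)}{t+3\delta\Lambda}+CU+\frac{CB\Phi_v}{\Lambda}.$$
Now sum Lemma 8, starting from $F_0(R)=0$:
$$F_t(R)\le\sum_{l=1}^t\sum_{s\ge1}2^{-s}q_{l+s}\le\frac{t}{t+3\delta\Lambda}H(R)+C\Lambda U+\frac{CB\Phi_t}{\Lambda}.$$
The coefficient of $H(R)$ is at most $1/(1+3\delta)\le\theta$. Hence $V_t\le C\Lambda U+CB\Phi_t/\Lambda$, which proves (6).

For large $\Lambda$, (6) gives $B\le C\Lambda kb^{4\delta}\le Ckb^{5\delta}$. Since $\Phi_t\le b^\delta(2^t/b)^\alpha$, the constant hint yields, for every $t\ge1$,
$$I(Y^t;W^t)\le V_t\le Ckb^{6\delta}(2^t/b)^\alpha.\qquad∎$$

## B Proof of Theorem 7

Keep the notation of Appendix A, with $F_t=I(Y^t;W^t)=kt-H(W^t\mid Y)$. In each part we choose a map $\varphi$ that sends a uniform bit string to a sample of $P$, and set $z_j=\varphi(Y_j)$.

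Keep the first $t$ bits of every $W_i$, replace the others by fresh fair bits, and apply $\varphi$. Let $\nu_t$ be the law of the result given $Y$. Then $\nu_0=P^{\otimes k}$, and we put $\nu_\infty=\nu_z$. The quantity
$$D(t,t')=\big(\mathbb E\,\mathcal W_p(\nu_t,\nu_{t'})^p\big)^{1/p}$$
satisfies the triangle inequality. It suffices to prove the bounds with a constant multiple of $\varepsilon$ in place of $\varepsilon$.

**(a)** Talagrand (1996) proved that the squared Euclidean 2-Wasserstein distance from any law to the standard Gaussian on $\mathbb R^d$ is at most twice their relative entropy in nats. Apply the normal distribution function, a $(2\pi)^{-1/2}$-Lipschitz bijection onto $(0,1)$, to each coordinate. It follows that on a cube of side $a$, the squared distance to the uniform law is at most $a^2$ times the relative entropy in bits.

Let $\varphi$ deal the bits cyclically to the binary expansions of the $r$ coordinates. Condition on $Y$ and $W^{rl}$. The law corresponding to $\nu_{rl}$ is then uniform on a cube of side $2^{-l}$. The law corresponding to $\nu_{r(l+1)}$ lies on the same cube, and its relative entropy has expectation $F_{r(l+1)}-F_{rl}$. By Theorem 6 and $\alpha r=2$,
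$$D(rl,r(l+1))^2\le4^{-l}F_{r(l+1)}/k\le Cb^{\varepsilon-\alpha}.$$
Also $D(rl,\infty)^2\le r4^{-l}$. Summing up to $l=\lceil\log b\rceil$ gives $D(0,\infty)\le C(1+\log b)\,b^{(\varepsilon-\alpha)/2}$, as required.

**(b)** Let $\Gamma:[0,1]\to[0,1]^r$ be the Hilbert curve, a surjection that is Hölder with exponent $1/r$. Lift $P$ to $[0,1]$ by the Borel map $x\mapsto\min\Gamma^{-1}(x)$, and let $Q$ be the quantile function of the lift. Reading bit strings as numbers in $[0,1]$, take $\varphi=\Gamma\circ Q$.

Let $\ell_i$ be the diameter of the image under $\varphi$ of the dyadic interval specified by $W_i^t$. The increments $a_I$ of $Q$ over the $2^t$ dyadic intervals sum to at most $1$, and $W_i^t$ is uniform. By concavity,
$$\mathbb E\,\ell_i^{2p}\le C2^{-t}\sum_Ia_I^{2p/r}\le C2^{-t}\sum_Ia_I^{\alpha}\le C2^{-\alpha t}.$$

We use the sequential coupling of Marton (1986). Let $\omega_i$ be bit $t+1$ of $W_i$, and put $\beta_i=\mathbb P[\omega_i=1\mid Y,W^t,\omega_{<i}]$. Pinsker's inequality and the chain rule give $\mathbb E\sum_i(\beta_i-\frac12)^2\le F_{t+1}-F_t$.

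Given $(Y,W^t)$, generate $\omega_i=\mathbf 1[T_i\le\beta_i]$ and $\omega'_i=\mathbf 1[T_i\le\frac12]$ from independent uniform variables $T_i$, and append the same fresh bits to both. This couples $\nu_{t+1}$ with $\nu_t$. By Cauchy–Schwarz and Theorem 6,
$$D(t,t+1)^p\le\frac1k\,\mathbb E\sum_i\ell_i^p\,\big|\beta_i-\tfrac12\big|\le C\big(2^{-\alpha t}F_{t+1}/k\big)^{1/2}\le Cb^{(\varepsilon-\alpha)/2}.$$
Also $D(t,\infty)^p\le\frac1k\sum_i\mathbb E\,\ell_i^p\le C2^{-\alpha t/2}$. Summing up to $t=\lceil\log b\rceil$ completes the proof. ∎

## C Proofs of Theorem 2 and Corollary 3

Write $\sigma_n=\sigma_n(\mathcal A)$, which is nonincreasing in $n$. For every integer $M\ge1$,
$$\sigma_n\le M^{1/r}\sigma_{Mn}.\tag{8}$$
Indeed, take a spread pair on $\mathcal A_{Mn}$, reduce the index $l$ modulo $n$, and replace $u_i$ by $\min(1,Mu_i)$. All values of $g$ share the same index $l$. So for nonempty $S$, the new event in (1) is a union of at most $M$ old events, with total probability at most $M(\lambda/M)^{|S|}\le\lambda^{|S|}$.

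Let $\Delta_n$ be the distance in $\|\cdot\|_2$ from a uniform point $x\in[0,1]^d$ to the copies of $n$ further independent uniform points. Denote the tokens of those points by $z_j$, $j\in[n]\times[k]$.

**Lemma 12.** *For $n\ge1$, we have $\mathbb E\Delta_n^2\le C\sigma_n^{2-\varepsilon}$ and $\mathbb P[\Delta_n\le\rho]\le(2\rho/\sigma_n)^r$.*

*Proof.* For any spread pair on $\mathcal A_n$, the law $\nu_z$ is supported on the copies. So $\mathbb E\Delta_n^2\le\mathbb E\,\mathcal W_2(\nu_z,P^{\otimes k})^2$, with $P$ uniform. Apply Theorem 7(a), with $b$ defined by equality in (2), and take the infimum over spread pairs.

For the second claim, suppose $\beta=\mathbb P[\Delta_n\le\rho]>0$ and condition on this event. Let $g\in\mathcal A_n$ describe a nearest copy, and set
$$u_i=\min\big(1,\ (2|x_i-z_{g(i)}|)^r/\beta\big).$$
The event in (1) is empty unless the $j_i$ are distinct. In that case it implies $2|x_i-z_{j_i}|\le(\lambda\beta)^{1/r}$ for all $i\in S$. Before conditioning, these events are independent and each has probability at most $\lambda\beta$. For nonempty $S$, the conditional probability is therefore at most $\beta^{-1}(\lambda\beta)^{|S|}\le\lambda^{|S|}$. So $(g,u)$ is a spread pair, and $\sigma_n^2\le4\rho^2\beta^{-2/r}$. ∎

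*Proof of Theorem 2.* For $\rho<1$, the ground truth is constant on the $\rho$-ball around each point of the support. Every $\mathcal A$-interpolator is therefore vulnerable at all support points within $\rho$ of a mislabeled copy.

Almost surely, no two training points have a common copy. Then flipping $f^*$ exactly on the mislabeled copies gives an $\mathcal A$-interpolator with zero test error and no other vulnerable points. Hence
$$\mathbb E\,\mathcal R^{\min}_\rho=\mathbb P[\Delta_N\le\rho],\tag{9}$$
where $N\sim\operatorname{Bin}(m,\eta/2)$ is independent of the points and $\Delta_0=\infty$.

Let $n=\lceil\eta m\rceil$. By (8), $\sigma_N^{-r}\le\lceil N/n\rceil\,\sigma_n^{-r}$ for $N\ge1$. Since $\mathbb E\lceil N/n\rceil\le2$, Lemma 12 gives the upper bound.

By Chernoff's bound, $N\ge\eta m/4$ except with probability at most $e^{-\eta m/16}$. In that case $4N\ge n$, so $\sigma_N\le4^{1/r}\sigma_{4N}\le2\sigma_n$. Lemma 12 and Markov's inequality give the lower bound. ∎

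*Proof of Corollary 3.* Suppose $\tau$ is $b$-spread and $l\in[n]$ is independent and uniform. For nonempty $S$, any prescribed values of $i\mapsto(l,\tau(i))$ on $S$ have probability at most $n^{-1}b^{-|S|}$. Therefore
$$i\mapsto(l,\tau(i))\quad\text{is }bn^{1/k}\text{-spread}.\tag{10}$$
For balanced $\mathcal A$ this gives $\sigma\le\rho_*$, and the lower bound follows from Theorem 2.

A $\rho$-ball is a Euclidean ball of radius $\rho\sqrt k$, with volume at most $(2\pi e\rho^2/r)^{d/2}\le(3\rho)^d$. A union bound over the copies in (9) gives the upper bound. ∎

## D Proofs of Theorem 4 and Proposition 5

*Proof of Theorem 4.* Generate each label as follows. Force it to $0$ with probability $\eta$, force it to $1$ with probability $\eta$, and otherwise use $f^*$. This is the same noise model, and the forcing is independent of the inputs.

Let $N_{c,y}$ count the training points from component $c$ whose label is forced to $y$. Call $(c,y)$ *good* if $N_{c,y}\ge w_c\eta m/2$. By Chernoff's bound, this fails with probability at most $e^{-w\eta m/8}$.

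For good $(c,y)$, let $\nu_{c,y}$ be the law of $z\circ\tau$, where $z$ is chosen uniformly among these points. Put
$$\zeta_{c,y}=\rho^{-p}\,\mathcal W_p(\nu_{c,y},P_c^{\otimes k})^p.$$
For the other pairs put $\zeta_{c,y}=1$. Given $N_{c,y}$, the points are independent samples of $P_c^{\otimes k}$. So (10) and Theorem 7(b) give
$$\mathbb E\,\zeta_{c,y}\le e^{-w\eta m/8}+C\rho_0^{p-\varepsilon}/\rho^p.$$

Fix a classifier $f$ and a good pair, and let $e_{c,y}=\nu_{c,y}(f\ne y)$. Under an optimal coupling, a sample of $P_c^{\otimes k}$ has a point classified as $y$ within distance $\rho$, except with probability at most $e_{c,y}+\zeta_{c,y}$. A point that has both predictions within distance $\rho$ is vulnerable, whatever its true label. Moreover,
$$\sum_{(c,y)\text{ good}}w_ce_{c,y}\le\frac2{\eta m}\sum_{(c,y)\text{ good}}N_{c,y}e_{c,y}\le\frac2\eta\operatorname{err}(f).$$
It follows that
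$$1-\mathcal R_{\mathrm{Adv},\rho}(f,\mu)\le\frac2\eta\operatorname{err}(f)+\sum_{c,y}w_c\zeta_{c,y}.$$
Take $\zeta$ to be the conditional expectation of the last sum given the training set. ∎

*Proof of Proposition 5.* Both distributions below are atomless. So the indicator of the mislabeled copies is almost surely an $\mathcal A$-interpolator. As $\eta m$ is fixed, it suffices to show that a test point $x$ lies within $\rho$ of a copy of an independent point $z$ with probability $o(1)$.

If $r\ge2p$, take $P$ uniform. For any fixed $z'$, the event $\|x-z'\|_p\le\rho$ implies $\sum_i|x_i-z'_i|\le\rho k$. By Markov's inequality, this has probability at most
$$e^k\Big(\int_{\mathbb R^r}e^{-|v|/\rho}\,dv\Big)^k=(C\rho^r)^k.$$
A union bound over the $k!$ copies gives $(Ck\rho^r)^k=o(1)$.

If $r<2p$, take $P$ uniform on $[0,\frac13]^r\cup[\frac23,1]^r$. The number of tokens in the first cube is invariant under permutations. If $\|x-z\circ\tau\|_p\le\rho$, the counts for $x$ and $z$ differ by at most $k(3\rho)^p=o(\sqrt k)$. They are independent $\operatorname{Bin}(k,\frac12)$ variables, so this has probability $o(1)$. ∎
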